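# On the Slow Stabilization of Concept Activation Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Activation Vector (CAV) is learned by separating a few concept examples from $N$ randomly drawn references. Its variance is thought to decay as $1/N$ whatever classifier is used. We show that this picture fails for the two standard classifiers when the concept is well separated, and we determine what replaces it. For the hinge loss, a Cramér–Rao inequality in which only support vectors count shows that the CAV direction never attains the rate $1/N$, for any smooth separated reference distribution and any regularization. For max-margin CAVs, the law that holds for all bounded separated distributions is $\sum_N \mathrm{Var}_N/N<\infty$, and we prove that it cannot be improved. For Gaussian references with arbitrary covariance we obtain a sharp formula for the variability, valid even for exponentially large $N$. In the isotropic case it leaves the $1/N$ curve early and then decays as $1/\sqrt{\log N}$. For logistic regression, the variability falls, rises by an exponentially large factor, and only then enters its $1/N$ regime. We draw consequences for the allocation of a sampling budget.

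## 1 Introduction

Concept-based explanations describe a network through notions that its users already have, such as a texture or a sentiment. In the method of Kim et al. (2018), a concept is represented by the normal of a hyperplane separating its examples from random references in a latent layer. This direction is then used to score, erase or steer the concept. A new draw of the references gives a new direction, so one needs to know how many references make the result reproducible.

Wenkmann and Garreau (2026) started the theory of this question. They studied several estimators as $N\to\infty$ with all other parameters fixed, and proposed the variance decay $1/N$ as a universal law. Later work builds on this law (Schnoor et al., 2026). Their experiments, however, are fitted by curves $a/N+b$, and the floor $b$ can be large. On ResNet-50 it is about $0.5$ for the hinge loss and between $0.06$ and $0.1$ for logistic regression, against at most $0.011$ for the Difference of Means. This leaves two questions. *What is the variability of a trained CAV at a given $N$? Which law, if any, holds for all reference distributions?*

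Our contributions are the following.

1. **Failure of the $1/N$ law for the hinge loss.** We prove a lower bound valid for every $N$ and every regularization (Thm. 1). For smooth separated references, $N$ times the variability of the direction tends to infinity. An arbitrarily slight smoothing of the references already forces a variability of at least $c/\log^4N$.
2. **The distribution-free law.** A nonincreasing sequence $\varepsilon_N$ eventually bounds the variability of some bounded separated max-margin problem from below if and only if $\sum\varepsilon_N/N<\infty$ (Thm. 2).
3. **The Gaussian curve.** We compute the variability of the max-margin CAV for any covariance and any concept set, with error bounds whose constants are universal (Thm. 3).
4. **Non-monotonicity for logistic regression.** We find the exponential order of the variability at all exponential sample sizes (Thm. 4). Over an exponentially long range it grows like $N$.

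## 2 Related Work

**Prior analysis of CAVs.** Wenkmann and Garreau (2026) obtain the rate $1/N$ for logistic regression, the Difference of Means and class-weighted kernel SVMs. They also state a central limit theorem for the unnormalized hinge-loss vector, which we discuss in Remark 1. Schnoor et al. (2025) compute the first two moments of mean-based CAVs. Schnoor et al. (2026) smooth the TCAV score and, relying on the $1/N$ law, favour a single CAV trained on the whole budget. Aslam et al. (2026) observe empirically that SVMs give less stable scores than mean-based CAVs, and attribute this to their dependence on boundary samples.

**Imbalanced classification.** The infinitely imbalanced limit is due to Owen (2007); see Glasserman and Li (2021) for other losses. Goldman and Zhang (2022) show that the limiting variance of logistic regression is exponential in the separation. This corresponds to the last phase of Theorem 4. Chaudhuri et al. (2023) use extreme value theory to study the worst-group error of imbalanced max-margin classifiers.

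**Sharp asymptotics.** Max-margin classifiers on Gaussian data are well understood when $N$ is proportional to the dimension (Montanari et al., 2019; Kammoun and Alouini, 2020; Lyu et al., 2025). The last of these works also locates phase transitions of the test error under polynomial imbalance. Our fixed-point equations are of the same type. What is new is control of the variance, in relative terms, when the imbalance may be exponential and the variance tends to zero. Such multiplicative bounds were obtained for ridge regression by Cheng and Montanari (2024).

**Tools.** Conditioning on the points that determine a solution is familiar from scenario optimization (Campi and Garatti, 2008) and Poisson hulls (Baldin and Reiß, 2016; Last and Molchanov, 2022). The inequality of Efron and Stein (1981) was applied to random polytopes by Reitzner (2003). The two cases in Theorem 4 reflect the known transition for sums of random exponentials (Ben Arous et al., 2005).

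## 3 Preliminaries and Notation

The concept embeddings $x_1,\dots,x_n\in\mathbb R^d$ are fixed, with mean $\bar x$ and convex hull $K$. The references $z_1,\dots,z_N$ are i.i.d. with law $F_0$. Given $\lambda>0$, the pair $(\alpha_N,\beta_N)$ minimizes

$$
\mathcal L_N(\alpha,\beta)=\sum_{i=1}^n\ell(-\alpha-\langle\beta,x_i\rangle)+\sum_{j=1}^N\ell(\alpha+\langle\beta,z_j\rangle)+\frac\lambda2\|\beta\|^2. \tag{1}
$$

The **logistic CAV** uses $\ell(y)=\log(1+e^y)$ and the **hinge-loss CAV** uses $\ell(y)=(1+y)_+$.

The **max-margin CAV** $p_N$ is the shortest vector in $K-\operatorname{conv}\{z_1,\dots,z_N\}$ (Bennett and Bredensteiner, 2000). With $c_K(p)=\min_i\langle x_i,p\rangle$, it is also the unique maximizer of

$$
\mathcal M(p)=c_K(p)-\max_j\langle z_j,p\rangle-\tfrac12\|p\|^2 .
$$

We write $\gamma_N=\|p_N\|$, and $\gamma_\infty$ for the distance from $K$ to the convex hull of the support of $F_0$. If $\gamma_N^2\ge2\lambda$, the hinge-loss CAV equals $2p_N/\gamma_N^2$, because the multipliers of each class then sum to $2\lambda/\gamma_N^2\le1$.

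For each estimator, $v_N$ denotes the CAV normalized to unit length, or $0$ if the CAV vanishes. TCAV scores depend on the CAV only through $v_N$. Following Wenkmann and Garreau (2026), the **variability** of a random vector is $\operatorname{Var}(W)=\mathbb E\|W-\mathbb EW\|^2$. Throughout, $G$ is a standard normal variable.

**Remark 1.** Wenkmann and Garreau average the hinge loss over the sample, which amounts to $\lambda=\lambda_0(N+n)$ in (1). Their limiting objective is then minimized at $\beta=0$, and $\|\beta_N\|=O(1/N)$ for bounded data by (6) below. The variability of $\beta_N$ is thus small because the vector shrinks. This says nothing about $v_N$. Theorem 1 covers this normalization.

## 4 Theoretical Analysis

### 4.1 Theoretical Setting

Our first result uses two assumptions. The first says that the layer encodes the concept linearly.

**Assumption 1 (Separated concept).** We have $n<d$. There are a unit vector $u$ and $\gamma,D>0$ such that $\langle u,x_i\rangle$ does not depend on $i$ and, for all $i$ and $F_0$-almost all $z$,
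$$\langle u,x_i-z\rangle\ge\gamma,\qquad\|x_i-z\|\le D.$$

Geometrically, the references are separated from the affine hull of the concept examples. For the max-margin CAV, separation from their convex hull will be enough.

**Assumption 2 (Finite Fisher information).** $F_0$ has a weakly differentiable density $f$ whose score $\psi=\nabla f/f$ satisfies $\mathbb E\|\psi(z_1)\|^2<\infty$.

This condition excludes densities that end in a jump. We put $\mathcal I_N=\mathbb E\max_{j\le N}\|\psi(z_j)\|^2$.

### 4.2 Variability of Hinge-Loss CAVs

**Theorem 1 (Cramér–Rao bound for support vectors).** *Under Assumptions 1 and 2, for every $N\ge2$ and every $\lambda>0$, the hinge-loss CAV satisfies*
$$
\operatorname{Var}(v_N)\ \ge\ \frac{(d-n)^2\,\gamma^2}{4(d+n)\,D^4\,\mathcal I_N}.
$$

The classical Cramér–Rao bound divides by the information in all $N$ samples. The hinge-loss CAV is determined by at most $d+n$ of them, and we show that only their information counts. The sample size enters through a maximum instead of a sum.

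**Corollary 1 (The $1/N$ law fails).** *Under Assumptions 1 and 2, let $\lambda$ depend on $N$ in any way.*

1. *$N\operatorname{Var}(v_N)\to\infty$.*
2. *If $F_0$ is the convolution of any distribution with the standard mollifier of any radius, then $\operatorname{Var}(v_N)\ge c/\log^4N$ for some $c>0$ and all large $N$.*
3. *For the max-margin CAV, both statements remain true if Assumption 1 is replaced by $n<d$, bounded support and $\gamma_\infty>0$.*

### 4.3 The Distribution-Free Law

We now drop both assumptions. The embeddings may lie in any separable Hilbert space, which includes kernel methods.

**Theorem 2 (Summability law and its converse).**

1. *For every $F_0$ and fixed $\lambda$, the hinge-loss CAV satisfies $\sum_{N\ge2}\operatorname{Var}(\beta_N)/N\le4n/\lambda$.*
2. *If $\gamma_\infty>0$ and $\|x_i-z_1\|\le D$ almost surely, the max-margin CAV satisfies*
$$
\operatorname{Var}(v_N)\le2N\,\mathbb E\log\frac{\gamma_{N-1}}{\gamma_N},\qquad\sum_{N\ge2}\frac{\operatorname{Var}(v_N)}N\le2\log\frac D{\gamma_\infty}.
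$$
3. *Conversely, let $(\varepsilon_N)$ be positive and nonincreasing with $\sum\varepsilon_N/N<\infty$. There is a problem in $\ell^2$ with $n=1$, $D=\sqrt5$ and $\gamma_\infty\ge1$ whose max-margin CAV has $\operatorname{Var}(v_N)\ge\varepsilon_N$ for all large $N$.*

The direction can fluctuate only at the expense of margin, and the total margin available is finite. In particular, the variability is below $1/\log N$ infinitely often. Yet it can stay above $1/(\log N\,(\log\log N)^2)$ forever.

### 4.4 Variability for Gaussian References

We next locate the sample size at which slow decay begins. Let $F_0=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $\rho=\min_{x\in K}\|\Sigma^{-1/2}x\|$ be the Mahalanobis distance to the concept. Define

$$
M_0(t)=\mathbb P(G>t),\quad M_i(t)=\mathbb E(G-t)_+^i,\quad s(t)=\frac{M_0(t)}{M_1(t)},\quad\mu(t)=\frac{M_0(t)M_2(t)}{M_1(t)^2}.
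$$

For $\kappa>0$, put $R=(I+\kappa\Sigma)^{-1}$ and

$$
k=\operatorname{tr}(\kappa\Sigma R),\qquad\tau=\frac{\operatorname{tr}(\kappa\Sigma R^2)}k,\qquad m=\arg\max_p\Big\{c_K(p)-\tfrac12\langle p,R^{-1}p\rangle\Big\}.
$$

The parameters $(\kappa,t)$ are required to solve

$$
NM_0(t)=k,\qquad s(t)^2=\kappa^2\langle m,\Sigma m\rangle+\mu(t)(1-\tau). \tag{2}
$$

One should think of $k$ as the number of support vectors. The factor $\tau\in(0,1)$ depends on the shape of the spectrum and equals $1-k/d$ when $\Sigma=I$.

**Theorem 3 (Gaussian equivalent of the CAV).** *The system (2) has a solution whenever $N\le d$ or $N<d\,e^{\rho^2/2-1}$. For any solution, let*
$$
\hat p=m+\sqrt{\mu(t)/k}\;R\Sigma^{1/2}\xi,\quad\xi\sim\mathcal N(0,I),\qquad V=\operatorname{Var}(\hat p)=\frac{\mu(t)\,\tau}\kappa .
$$
*There are universal constants $c,C>0$ such that, for every $1$-Lipschitz function $\varphi$ and every $\delta\in(0,1]$,*
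$$
\mathbb P\Big(|\varphi(p_N)-\mathbb E\varphi(\hat p)|>\delta\sqrt V\Big)\le P_\delta:=C\exp\big(n^{1/3}-c\,\delta^2\tau^2k^{1/3}\big).
$$

The error is measured on the scale $\sqrt V$ of the fluctuations, however small they are compared with $\|m\|$. This gives the variability up to a factor close to one.

**Corollary 2 (The plateau).**

1. *With universal constants in the $O(\cdot)$ terms,*
$$
\operatorname{Var}(v_N)=(1+O(\delta))\frac V{\|m\|^2+V}+O(P_\delta),\qquad\text{and}\qquad\frac V{\|m\|^2+V}\ge\frac\tau{1+\rho^2/4}. \tag{3}
$$
2. *Let $\Sigma=I$, $\rho\to\infty$ and $\min(N,d/\rho)\gg n+\log^3\rho$. For every fixed $\eta>0$,*
$$
\operatorname{Var}(v_N)\sim\begin{cases}\dfrac d{d+N\rho^2}&\text{if }N\ll d/\rho,\\[3mm]\dfrac{\sqrt2}{\rho\sqrt{\log(N\rho/d)}}&\text{if }d/\rho\ll N\le(d/\rho)\,e^{(1/2-\eta)\rho^2}.\end{cases} \tag{4}
$$

The first line of (4) is the curve of the normalized Difference of Means. The max-margin CAV leaves it at $N\approx d/\rho$, before $N$ even reaches the dimension, and is then nearly flat over an exponentially long range. The following table evaluates the formulas for $\Sigma=I$, $d=1000$ and $\rho=10$.

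| $N$ | $235$ | $1.1\cdot10^4$ | $1.4\cdot10^7$ |
|---|---|---|---|
| Max-margin, leading term of (3) | $0.12$ | $0.066$ | $0.042$ |
| $d/(d+N\rho^2)$ | $0.041$ | $9\cdot10^{-4}$ | $7\cdot10^{-7}$ |

### 4.5 Variability of Logistic CAVs

The logistic CAV does reach the rate $1/N$ eventually. Our last result describes what happens before. We consider a sequence of problems with $n$ and $\lambda$ fixed.

**Assumption 3 (Coherent concept).** $F_0=\mathcal N(0,I_d)$ with $d>n$, and $\rho:=\|\bar x\|\to\infty$. Moreover $\min_i\langle x_i,\bar x\rangle\ge(1-o(1))\rho^2$, and both $d$ and $\max_i\|x_i\|$ are $e^{o(\rho^2)}$.

The concept examples may be widely spread, as long as they express the mean direction about equally.

**Theorem 4 (Exponential order of the logistic variability).** *Under Assumption 3, let $(\log N)/\rho^2\to a\in(0,\infty)$ and*
$$u=\min\Big\{\frac n{n+\lambda},\ 1-\sqrt{(1-2a)_+}\Big\}.$$
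*Then $\operatorname{Var}(\beta_N)$ and $\operatorname{Var}(v_N)$ both equal $\exp\{(J(a)+o(1))\rho^2\}$, where*
$$
J(a)=\begin{cases}u^2-a&\text{if }a\ge3u^2/2,\\-(a-u^2/2)^2/(2u^2)&\text{otherwise.}\end{cases} \tag{5}
$$

Suppose $\lambda<n$, and write $u_\infty=n/(n+\lambda)$ and $a_*=u_\infty-u_\infty^2/2$. The curve has three stages.

- **First descent.** $J$ falls from $0$ to $-1/6$, which it reaches at $a=5/18$.
- **Rise.** $J$ then increases up to $J(a_*)=-\lambda^2/(2(n+\lambda)^2)$. On $[3/8,a_*]$ we have $J(a)=a-1/2$, so that to exponential order the variability is proportional to $N$.
- **Second descent.** $J$ decreases after $a_*$. It has the slope $-1$ of the $1/N$ law only from $a=3u_\infty^2/2$ onwards.

For $n=50$ and $\lambda=1$ the peak is $J(a_*)\approx-0.0002$. On the exponential scale, almost all the stability gained in the first descent is lost again.

### 4.6 Recommendations for Practice

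**Recommendation 1: For SVM directions, split the budget and average.** The mean of $B/N$ independent directions, each trained on $N$ references, has variability $(N/B)\operatorname{Var}(v_N)$. In the setting of (4), runs of size $d/\rho^2\ll N\ll d/\rho$ give a mean of nearly unit length with variability $\sim d/(\rho^2B)$. A single run of size $B$ on the plateau gives $\sqrt2/(\rho\sqrt{\log(B\rho/d)})$. For general $\Sigma$, the run size also determines the centre $m$. It should therefore be chosen for the direction one wants, and the number of runs for the stability one needs.

**Recommendation 2: Do not extrapolate an initial $1/N$ trend.** For unweighted classifiers, such a trend can be followed by a plateau or a rise. When a guaranteed rate is needed, one can average runs, or use the Difference of Means or the class-weighted SVM. The bounds of Wenkmann and Garreau (2026) for these two estimators hold at every $N$.

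## 5 Limitations

Theorems 3 and 4 assume Gaussian references. Theorem 3 is informative when $\tau^6k\gg n$, and we have not optimized its exponents. Theorem 4 gives only the exponential order, and in the second case of (5) the variance is carried by rare references. We study exact minimizers and report no experiments. Our results provide a mechanism for the floors observed on real networks, but optimization noise may contribute as well. We do not analyze the variance of TCAV scores.

## 6 Conclusion

The variability of a trained CAV is set by the references that carry weight in the fit. For a well separated concept these are few, and they lie in the tail of the reference distribution. As a result the hinge-loss direction can stabilize only logarithmically, and the logistic direction can become less stable as references are added. Extending the sharp formula of Theorem 3 beyond Gaussian references is a natural next step.

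# Appendix: Proofs of the Main Results

## A.1 Lower Bound for the Hinge Loss

**Main idea and proof strategy.** Rotating the references around the concept examples rotates the CAV, so the CAV estimates the angle of rotation. We bound the information that the support vectors carry about this angle and apply the Cauchy–Schwarz inequality.

### A.1.1 Setup and preliminary results

For nonempty $T\subset[N]$, consider (1) with the references indexed by $T$. Its minimizers share the same $\beta$, and their intercepts form a compact interval. Let $\theta_T=(\alpha_T,\beta_T)$ be the minimizer with the smallest intercept. Put
$$H_T=\{z:\alpha_T+\langle\beta_T,z\rangle\ge-1\},\qquad H=H_{[N]},\qquad S=\{j:z_j\in H\}.$$

The optimality conditions give $a_i,b_j\in[0,1]$ with
$$
\lambda\beta_N=\sum_ia_ix_i-\sum_jb_jz_j,\qquad\sum_ia_i=\sum_jb_j\le n. \tag{6}
$$
Here $b_j=0$ if $\alpha_N+\langle\beta_N,z_j\rangle<-1$, and $b_j=1$ if $\alpha_N+\langle\beta_N,z_j\rangle>-1$. The common sum is positive, since otherwise $\beta_N=0$, $\alpha_N\ge1$ and $\alpha_N\le-1$. Hence $S\ne\emptyset$, and $\beta_N$ is a positive multiple of a point of $K-\operatorname{conv}\{z_j\}$. Assumption 1 then gives the first inequality in
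$$
\langle u,v_N\rangle\ge\gamma/D,\qquad|S|\le n+d\qquad\text{almost surely.} \tag{7}
$$
For the second, at most $n$ references lie in the interior of $H$ by (6). Since $F_0$ has a density, at most $d$ lie on any hyperplane.

**Lemma 1 (Information in the support vectors).** *Let $\chi:\mathbb R^d\to\mathbb R^d$ satisfy $\mathbb E\chi(z_1)=0$ and $I_\chi:=\mathbb E\|\chi(z_1)\|^2<\infty$. Put $X=\sum_j\chi(z_j)$. Then*
$$
\big(\mathbb E\langle v_N,X\rangle\big)^2\le2\operatorname{Var}(v_N)\;\mathbb E\sum_{j\in S}\big(\|\chi(z_j)\|^2+I_\chi\big).
$$

*Proof.* **Locality.** Let $\emptyset\neq T\subset T'$. Suppose the points indexed by $T'\setminus T$ all lie outside $H_T$, or all lie outside $H_{T'}$. Then the two objectives agree near $\theta_T$, respectively near $\theta_{T'}$. By convexity, being the minimizer with smallest intercept is a local property, so $\theta_T=\theta_{T'}$. This has two consequences.

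- $S=T$ holds if and only if $z_j\in H_T$ for $j\in T$ and $z_j\notin H_T$ for $j\notin T$. In that case $\theta_{[N]}=\theta_T$.
- With $H'=H_{[N]\setminus\{1\}}$, we have $1\in S$ if and only if $z_1\in H'$. If $1\notin S$, then $H=H'$.

**Conditioning.** Let $\mathcal F$ be generated by $S$ and $(z_j)_{j\in S}$. By the first consequence, $v_N$ and $H$ are $\mathcal F$-measurable. Given $\mathcal F$, the other references are i.i.d. with law $F_0(\cdot\mid H^c)$. Let $\bar\chi(H)$ be the mean of $\chi$ under this law, and let $Y=\mathbb E[X\mid\mathcal F]$. Then $\mathbb E\langle v_N,X\rangle=\mathbb E\langle v_N-\mathbb Ev_N,Y\rangle$, and
$$
\begin{aligned}
\mathbb E\|Y\|^2&=\mathbb E\|X\|^2-\mathbb E\|X-Y\|^2\\
&=\mathbb E\sum_j\|\chi(z_j)\|^2-\mathbb E\sum_{j\notin S}\big(\|\chi(z_j)\|^2-\|\bar\chi(H)\|^2\big)\\
&=\mathbb E\sum_{j\in S}\|\chi(z_j)\|^2+N\,\mathbb E\big[(1-\pi)\|\bar\chi(H')\|^2\big],
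\end{aligned}
$$
where $\pi=F_0(H')$.

**The remaining references.** As $\chi$ is centred, $(1-\pi)\bar\chi(H')=-\int_{H'}\chi\,dF_0$. If $\pi\le1/2$, the Cauchy–Schwarz inequality gives
$$(1-\pi)\|\bar\chi(H')\|^2\le\frac\pi{1-\pi}\int_{H'}\|\chi\|^2dF_0\le\int_{H'}\|\chi\|^2dF_0 .$$
If $\pi>1/2$, Jensen's inequality bounds the left side by $I_\chi\le2\pi I_\chi$. By the second consequence of locality,
$$N\,\mathbb E\int_{H'}\|\chi\|^2dF_0=\mathbb E\sum_{j\in S}\|\chi(z_j)\|^2,\qquad N\,\mathbb E\pi=\mathbb E|S|.$$
Thus $\mathbb E\|Y\|^2\le2\,\mathbb E\sum_{j\in S}(\|\chi(z_j)\|^2+I_\chi)$, and the Cauchy–Schwarz inequality concludes. ∎

### A.1.2 Proof of Theorem 1

Choose orthonormal vectors $e_1,\dots,e_{d-n}$ orthogonal to $u$ and to all $x_i-x_1$. Put $A_l=e_lu^\top-ue_l^\top$. The rotation $z\mapsto x_1+e^{\vartheta A_l}(z-x_1)$ fixes every $x_i$. Applying it to the references therefore turns $v_N$ into $e^{\vartheta A_l}v_N$.

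The density $f$ lies in $W^{1,1}$ and has compact support. The rotated density is thus differentiable in $L^1$ at $\vartheta=0$, with derivative $\chi_lf$, where
$$\chi_l(z)=-\langle\psi(z),A_l(z-x_1)\rangle.$$
In particular $\mathbb E\chi_l(z_1)=0$. Differentiating the expectation of the bounded vector $v_N$ gives $\mathbb E[v_N\sum_j\chi_l(z_j)]=A_l\,\mathbb Ev_N$. With $\chi=\sum_l\chi_le_l$ and (7), we obtain
$$
\mathbb E\Big\langle v_N,\sum_j\chi(z_j)\Big\rangle=(d-n)\langle u,\mathbb Ev_N\rangle\ge(d-n)\frac\gamma D.
$$
Lagrange's identity gives $\|\chi(z)\|\le\|\psi(z)\|\,\|z-x_1\|\le D\|\psi(z)\|$. By Lemma 1 and (7), the square of the left side is at most $4(n+d)D^2\mathcal I_N\operatorname{Var}(v_N)$. ∎

### A.1.3 Proof of Corollary 1

**Part 1.** The expected maximum of $N$ i.i.d. nonnegative integrable variables is $o(N)$.

**Part 2.** The mollifier has density proportional to $e^{-Y(x)}$ on the unit ball, with $Y(x)=1/(1-\|x\|^2)$. Its score has norm at most $2Y^2$, hence $L^q$ norm $O(q^2)$. The score of a convolution is a conditional expectation of the score of one factor, so it obeys the same bound. Therefore $\mathcal I_N\le CN^{2/q}q^4$ for $q\ge2$. Take $q=\log N$.

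**Part 3.** Let $p_\infty$ be the shortest vector in $K-\operatorname{conv}(\operatorname{supp}F_0)$. Let $\tilde p_N$ be the max-margin CAV computed from only those $x_i$ that minimize $\langle x_i,p_\infty\rangle$. This reduced problem satisfies Assumption 1 with $u=p_\infty/\gamma_\infty$. Its direction is a hinge-loss direction for $\lambda\le\gamma_\infty^2/2$, so parts 1 and 2 apply to it.

We have $\|\tilde p_N-p_\infty\|^2\le\|\tilde p_N\|^2-\gamma_\infty^2$. By Carathéodory's theorem, the right side is below any given constant once the sample has hit $d+1$ fixed balls of positive mass. When $\tilde p_N$ is close enough to $p_\infty$, the minimum of $\langle x_i,\tilde p_N\rangle$ is attained among the retained points, and then $\tilde p_N=p_N$. Hence $\mathbb P(\tilde p_N\ne p_N)$ decays exponentially, and both conclusions pass to $v_N$. ∎

## A.2 The Distribution-Free Law

**Parts 1 and 2.** Let $W_N$ be a symmetric function of $z_1,\dots,z_N$, and let $W_{N-1}$ be a function of $z_1,\dots,z_{N-1}$. The Efron–Stein inequality gives
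$$\operatorname{Var}(W_N)\le N\,\mathbb E\|W_N-\mathbb E[W_N\mid z_1,\dots,z_{N-1}]\|^2\le N\,\mathbb E\|W_N-W_{N-1}\|^2.$$

For the hinge loss, $\mathcal L_N\ge\mathcal L_{N-1}$ and strong convexity in $\beta$ give
$$\tfrac\lambda2\|\beta_N-\beta_{N-1}\|^2\le\min\mathcal L_N-\min\mathcal L_{N-1}.$$
The right sides telescope, and $\min\mathcal L_N\le\mathcal L_N(-1,0)=2n$. This proves part 1.

The vector $p_{N-1}$ lies in the convex set whose shortest vector is $p_N$, so $\langle p_{N-1},v_N\rangle\ge\gamma_N$. Therefore
$$\|v_N-v_{N-1}\|^2\le2(1-\gamma_N/\gamma_{N-1})\le2\log(\gamma_{N-1}/\gamma_N).$$
Summing proves part 2.

**Construction for part 3.** Put $\eta_N=\max(320\varepsilon_N,N^{-1/2})$. This sequence is nonincreasing and $\sum\eta_N/N<\infty$, so it tends to $0$. The integral in
$$a(y)=1+\min\Big(1,\int_0^y\eta_{\lfloor1/x\rfloor}\frac{dx}x\Big),\qquad y\in(0,1],$$
is therefore finite. Cut each interval $(2^{-l-1},2^{-l}]$ into finitely many cells of length at most $2^{-6l}$. Take orthonormal vectors $e_0$ and $e_I$, one for each cell $I$, and let $I(y)$ be the cell containing $y$. Set $x_1=0$ and $z_j=-q_j$, where
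$$q_j=a(U_j)e_0+\zeta_je_{I(U_j)},$$
with $U_j$ uniform on $(0,1]$ and $\zeta_j$ an independent random sign. Then $\|q_j\|\le\sqrt5$ and $\gamma_\infty\ge1$.

**A likely event.** Let $N$ be large, $\eta=\eta_N$ and $y=8/(N\eta)\in[1/N,8N^{-1/2}]$. Then $a(2y)-a(y)\ge\eta\log2$. Cells meeting $(0,2y]$ have length $O(N^{-3})$. So with probability tending to one:

- at least $4/\eta$ of the $U_j$ lie in $(0,y]$;
- at most $32/\eta$ lie in $(0,2y]$, and each of these is alone in its cell.

**The support is small.** Work on this event. Write $p_N=\sum_jw_jq_j$ as a convex combination, and let $A=\langle p_N,e_0\rangle\ge1$. Optimality gives $\langle q_j,p_N\rangle\ge\|p_N\|^2$, with equality when $w_j>0$. Suppose that $W=\sum_{U_j>2y}w_j$ is positive. Then
$$W\|p_N\|^2=A\sum_{U_j>2y}w_ja(U_j)+\Big\|\sum_{U_j>2y}w_j\zeta_je_{I(U_j)}\Big\|^2\ge WA\,a(2y).$$
For $U_j\le y$, it follows that $A\,a(y)+w_j\ge\langle q_j,p_N\rangle\ge A\,a(2y)$, so $w_j\ge\eta\log2$. These weights sum to at least $4\log2>1$, a contradiction.

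Hence $W=0$, and $\|p_N-Ae_0\|^2=\sum_jw_j^2\ge\eta/32$. By sign symmetry, $\mathbb Ev_N$ is a multiple of $e_0$. Since $\|p_N\|^2\le5$, we get $\operatorname{Var}(v_N)\ge\frac12\cdot\frac\eta{160}\ge\varepsilon_N$ for large $N$. ∎

## A.3 Gaussian References

**Main idea and proof strategy.** A Gaussian comparison replaces $\max\mathcal M$ by an auxiliary max-min problem. We bound its value from below with an explicit $p$, and from above with explicit weights $w$. The weights are built with a small slack, which absorbs all errors that would otherwise grow with $N$ or $\|\Sigma\|$. In this section $c$, $C$ and the constants in $O(\cdot)$ are universal.

### A.3.1 Setup and preliminary results

**Lemma 2 (Gordon, 1988; Thrampoulidis et al., 2015).** *Let $\Gamma\in\mathbb R^{N\times d}$, $h\in\mathbb R^N$ and $\xi\in\mathbb R^d$ have independent standard normal entries. For a fixed $d\times d$ matrix $A$, compact sets $\mathcal P,\mathcal W$ and a continuous function $Q$, put*
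$$
\begin{aligned}
\Phi&=\max_{p\in\mathcal P}\min_{w\in\mathcal W}\{Q(p,w)-\langle w,\Gamma Ap\rangle\},\\
\phi&=\max_{p\in\mathcal P}\min_{w\in\mathcal W}\{Q(p,w)-\|Ap\|\langle h,w\rangle+\|w\|\langle\xi,Ap\rangle\}.
\end{aligned}
$$
*Then $\mathbb P(\Phi>x)\le2\,\mathbb P(\phi\ge x)$ for all $x$. If both sets are convex and $Q$ is concave-convex, then also $\mathbb P(\Phi<x)\le2\,\mathbb P(\phi\le x)$.*

The published statement has $A=I$. Invertible $A$ follows by a change of variables, and general $A$ by approximation.

**Lemma 3 (Gaussian excess).** *Let $U_t=s(t)(G-t)_+$.*

1. *$\mathbb EU_t=M_0$, $\mathbb EU_t^2=\mu M_0$, $\mathbb P(U_t>x)\le M_0e^{1-x}$ for $x\ge0$, and $\mu=s^2-st\in(1,2]$.*
2. *$s$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. As $t\to-\infty$, $\mu\to1$. As $t\to\infty$, $\mu\to2$ and $s\sim t$.*
3. *As functions of $s^2$, the ratio $M_2/M_1^2$ has derivative $1/M_0$, and $\log M_0$ has derivative in $[-C,0]$.*

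*Proof.* Given $U_t>0$, the variable $U_t$ is log-concave on $(0,\infty)$ with mean one. This gives the tail bound and $1<\mu\le2$. Integration by parts gives $M_2=M_0-tM_1$, hence $\mu=s^2-st$.

The derivatives of $M_2$, $M_1$ and $M_0$ in $t$ are $-2M_1$, $-M_0$ and $-(M_1+tM_0)$. It follows that $ds/dt=\mu-1$ and $d(M_2/M_1^2)/dt=2(\mu-1)/M_1$, which gives the first claim of part 3. The limits in part 2 are standard Mills ratio asymptotics.

Finally, $-d\log M_0/d(s^2)$ is the Gaussian hazard rate divided by $2s(\mu-1)$. This is continuous and tends to $1/2$ at $+\infty$. It tends to $0$ at $-\infty$, where $s(\mu-1)\sim|t|^{-3}$. ∎

**Lemma 4 (Sparse sums).** *Let $X_1,\dots,X_N$ be i.i.d. with $\mathbb P(|X_1|>x)\le C(k/N)e^{-c\sqrt x}$ for all $x\ge0$. For $\varepsilon\in(0,1]$, we have $|\sum_j(X_j-\mathbb EX_j)|\le\varepsilon k$ except with probability $C'\exp(-c'\varepsilon k^{1/3})$.*

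*Proof.* We may assume that $\varepsilon k^{1/3}$ is large. Truncate the variables at $k^{2/3}$. The probability that this changes the sum, and the resulting shift of its mean, are both $O(e^{-c'k^{1/3}})$. The truncated sum has variance $O(k)$. Bernstein's inequality gives the bound $2\exp(-c'\min(\varepsilon^2k,\varepsilon k^{1/3}))$. ∎

### A.3.2 Proof of Theorem 3

**Existence.** As long as $k(\kappa)<N$, the first equation of (2) defines $t(\kappa)$. Consider the continuous function $s^2-\mu(1-\tau)-\kappa^2\langle m,\Sigma m\rangle$ of $\kappa$. It tends to $+\infty$ as $\kappa\to0$.

If $N\le d$, then $t\to-\infty$ as $k\uparrow N$, and the function becomes negative. If $N>d$, let $\kappa\to\infty$. Then $\tau\to0$, $\kappa^2\langle m,\Sigma m\rangle\to\rho^2$ and $t\to t_0$, where $M_0(t_0)=d/N$. The function tends to $t_0s(t_0)-\rho^2$. By Lemma 3 and the Gaussian tail bound, $t_0s(t_0)\le(t_0)_+^2+2\le2\log(N/d)+2<\rho^2$. In both cases there is a zero.

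**Normalization.** Multiplying all embeddings by $\sqrt\kappa$, we may assume $\kappa=1$. Write $s=s(t)$, $\mu=\mu(t)$, and
$$q^2=\langle m,\Sigma m\rangle,\qquad r^2=\mu(1-\tau),\qquad b^2=\mu/k.$$
Then $s^2=q^2+r^2$ and $V=\mu\tau=q^2-st$. Optimality of $m$ means that
$$c_K(p)\le\langle(I+\Sigma)m,p\rangle\quad\text{for all }p,\text{ with equality at }p=m. \tag{8}$$

Let $\varepsilon=c_0\delta^2\tau^2$, with $c_0$ a small universal constant. We may assume $\varepsilon k^{1/3}\ge12n^{1/3}$, since otherwise the claim is trivial. Then $n+2\le\varepsilon^2k/4$. We call an event *likely* if it fails with probability at most $C\exp(-c\varepsilon k^{1/3})$.

**The auxiliary problem.** Choose a unit vector $e$ with $\Sigma^{1/2}m=qe$, and put $A=(I-ee^\top)\Sigma^{1/2}$, so that $Am=0$. We can write $\langle z_j,p\rangle=g_j\langle e,\Sigma^{1/2}p\rangle+(\Gamma Ap)_j$, with $g\in\mathbb R^N$ standard normal and independent of $\Gamma$. We apply Lemma 2 conditionally on $g$, with $\mathcal W$ the probability simplex. The inner minimum in $\Phi$ is then $\mathcal M(p)$, and the auxiliary objective is
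$$
\mathcal A(p,w)=c_K(p)-\tfrac12\|p\|^2-\langle e,\Sigma^{1/2}p\rangle\langle g,w\rangle-\|Ap\|\langle h,w\rangle+\|w\|\langle\xi,Ap\rangle.
$$

Let $\tilde\xi$ be the projection of $\xi$ onto the orthogonal complement of $e$, $Re$ and the vectors $R\Sigma^{1/2}x_i$. The matrices $\Sigma R=I-R$, $R\Sigma^{1/2}$ and $(\Sigma R)^{1/2}$ have operator norm at most one. Their squared Frobenius norms are $(1-\tau)k$, $\tau k$ and $k$. By Gaussian concentration it is likely that $\|\xi-\tilde\xi\|\le\varepsilon\sqrt k$, that $|\varphi(\hat p)-\mathbb E\varphi(\hat p)|\le\varepsilon$, and that
$$
\begin{gathered}
\|\Sigma R\tilde\xi\|^2=(1-\tau)k+O(\varepsilon k),\qquad\|\xi-R\tilde\xi\|^2=(1-\tau)k+O(\varepsilon k),\\
\|R\Sigma^{1/2}\tilde\xi\|^2=\tau k+O(\varepsilon k),\qquad\langle\xi,\Sigma R\tilde\xi\rangle=k+O(\varepsilon k).
\end{gathered} \tag{9}
$$
We fix such a $\xi$.

**Lower bound.** Take $p=m+y$ with $y=bR\Sigma^{1/2}\tilde\xi$. By the choice of $\tilde\xi$, the vector $y$ is orthogonal to $m$, to $\Sigma^{1/2}e$ and to every $x_i$. Moreover $Ay=b\Sigma R\tilde\xi$. By (8),
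$$
\min_w\mathcal A(p,w)=\tfrac12\|m\|^2+q^2-\tfrac12\|y\|^2-\max_w\{\langle Y,w\rangle-B\|w\|\}, \tag{10}
$$
where $Y=qg+\|Ay\|h$ and $B=\langle\xi,Ay\rangle$. By (9), $\|y\|^2=V+O(\varepsilon)$, $B>0$ and $B^2=\mu k+O(\varepsilon k)$. The $Y_j$ are i.i.d. centred normal with variance at most $\bar s^2:=s^2+C_0\varepsilon$.

Let $T=st+C_1\varepsilon$ with $C_1\ge C_0$. For $x\le\bar s^2$, we claim that $\mathbb P(\sqrt xG>T)\le2k/N$, and that $(\sqrt xG-T)_+^2$ satisfies the hypothesis of Lemma 4.

- If $t\le0$, this holds because $k\ge N/2$, $s^2\le2$ and $|T|\le3$.
- If $t>0$, then $t(\bar s-s)\le s(\bar s-s)\le C_0\varepsilon/2$, so $T\ge\bar st$. Since $s\ge s(0)>1$, we get $(\sqrt xG-T)_+\le2U_t$, and Lemma 3 applies.

The function $\Lambda(x,T)=N\,\mathbb E(\sqrt xG-T)_+^2$ satisfies
$$\Lambda(s^2,st)=\mu k,\qquad\partial_x\Lambda=N\,\mathbb P(\sqrt xG>T),\qquad\partial_T\Lambda(s^2,st+\vartheta)\le-2k(1-\vartheta)\quad(\vartheta\ge0).$$
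Hence $\Lambda(x,T)\le\mu k-(C_1-2C_0)\varepsilon k$ for $x\le\bar s^2$. For $C_1$ large, Lemma 4 makes $\|(Y-T)_+\|\le B$ likely. On the simplex, $\langle Y,w\rangle\le T+\|(Y-T)_+\|\,\|w\|$, so the maximum in (10) is then at most $T$. Using $q^2-st=V$, it is likely that
$$
\min_w\mathcal A(p,w)\ge\tfrac12(\|m\|^2+V)-C\varepsilon. \tag{11}
$$

**Parameters with slack.** Let $\theta=C_2\varepsilon/\tau$, where $C_2$ is a large constant and $c_0$ is small compared with $1/C_2$. Define $t'$ by $s(t')^2=s^2+\theta$. Put $s'=s(t')$, $\mu'=\mu(t')$, $k'=NM_0(t')$ and $b'^2=\mu'/k'$. Lemma 3(3) gives
$$ke^{-C\theta}\le k'\le k,\qquad b^2\le b'^2\le b^2+\theta e^{C\theta}/k.$$
Let $q'^2=q^2+\tau\theta/4$ and $r'^2=s'^2-q'^2$, so that $r'\le2$. As $\theta/\tau$ is small, $(1-\tau)e^{C\theta}\le1-\tau/2$. Therefore
$$
q'^2=q^2+C_2\varepsilon/4,\qquad r'^2\ge(1-\tau)kb'^2+C_2\varepsilon/4. \tag{12}
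$$

**The weights.** The vectors $g^*=(q'g+r'h)/s'$ and $h^*=(q'h-r'g)/s'$ are independent and standard normal. Let $U_j=s'(g^*_j-t')_+$ and $w=U/\sum_jU_j$. By Lemmas 3 and 4, it is likely that $\sum U_j=k'(1+O(\varepsilon))$ and $\sum U_j^2=\mu'k'(1+O(\varepsilon))$. Then
$$\|w\|^2=b'^2(1+O(\varepsilon)),\qquad s'\langle g^*,w\rangle=s't'+\frac{\sum U_j^2}{\sum U_j}=s'^2+O(\varepsilon).$$
Since $h^*$ is independent of $w$, it is also likely that $|\langle h^*,w\rangle|\le\varepsilon$. Rotating back,
$$q'\langle g,w\rangle=q'^2+O(\varepsilon),\qquad r'\langle h,w\rangle=r'^2+O(\varepsilon),$$
with constants independent of $C_2$. For $C_2$ large, both inner products are positive by (12), and their squares are at least $q'^2-O(\varepsilon)$ and $r'^2-O(\varepsilon)$. Together with (9) and (12), this gives
$$
\langle g,w\rangle\ge q,\qquad\langle h,w\rangle\ge\|w\|\,\|\xi-R\tilde\xi\|,\qquad\|w\|=b(1+O(\theta)). \tag{13}
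$$
The same construction with $-g$ gives a second weight vector, which satisfies (13) with $-g$ in place of $g$.

**Upper bound.** Let $p=m+y$ be arbitrary. Use the first weight vector if $\langle e,\Sigma^{1/2}p\rangle\ge0$, and the second otherwise. In both cases
$$\langle e,\Sigma^{1/2}p\rangle\langle g,w\rangle\ge q\langle e,\Sigma^{1/2}p\rangle=\langle\Sigma m,p\rangle.$$
Put $y_w=\|w\|R\Sigma^{1/2}\tilde\xi$. By (13), $Ap=Ay$ and $\langle e,R\tilde\xi\rangle=0$,
$$-\|Ap\|\langle h,w\rangle+\|w\|\langle\xi,Ap\rangle\le\|w\|\langle R\tilde\xi,Ay\rangle=\langle y_w,y\rangle.$$
Combining these two bounds with (8),
$$\mathcal A(p,w)\le\tfrac12\big(\|m\|^2+\|y_w\|^2-\|y-y_w\|^2\big).$$
By (9) and (13), $\|y_w\|^2=V+O(\varepsilon)$ and $\|m+y_w-\hat p\|=O(\theta\sqrt\tau+\varepsilon)=O(\sqrt\varepsilon)$. So it is likely that, simultaneously for all $p$,
$$
\min_w\mathcal A(p,w)\le\tfrac12(\|m\|^2+V)+C\varepsilon-\tfrac14\|p-\hat p\|^2. \tag{14}
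$$

**Conclusion.** Let $\mathcal P=\{p:|\varphi(p)-\mathbb E\varphi(\hat p)|\ge\delta\sqrt V\}$. On $\mathcal P$ we have $\|p-\hat p\|\ge\delta\sqrt V/2$. Since $V\ge\tau$, choosing $c_0$ small makes $C\varepsilon<\delta^2V/32$ in (11) and (14).

Put $x=\frac12(\|m\|^2+V)-\delta^2V/32$. Apply Lemma 2 to the intersections of $\mathcal P$ and of $\mathbb R^d$ with a ball, integrate over $g$, and let the radius tend to infinity. By (14) and (11), it is likely that $\sup_{\mathcal P}\mathcal M<x<\max\mathcal M$. On this event $p_N\notin\mathcal P$. ∎

### A.3.3 Proof of Corollary 2

**Part 1.** We may assume $P_\delta<1$. For any point $x$, the Gaussian Poincaré inequality bounds the variance of $\|\hat p-x\|$ by $V/(\tau k)=O(\delta^2V)$. Hence $\mathbb E\|\hat p-x\|=(\|m-x\|^2+V)^{1/2}+O(\delta\sqrt V)$.

Let $p'_N$ be an independent copy of $p_N$, with direction $v_N'$. Apply Theorem 3 to $\varphi=\|\cdot-x\|$ with $x=0$, with $x=m$ and, conditionally on $p_N'$, with $x=p_N'$. With probability $1-O(P_\delta)$, both $\|p_N\|$ and $\|p'_N\|$ equal $(\|m\|^2+V)^{1/2}+O(\delta\sqrt V)$, and $\|p_N-p'_N\|^2=2V(1+O(\delta))$. The first claim follows from $\operatorname{Var}(v_N)=\frac12\mathbb E\|v_N-v'_N\|^2$ and the identity
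$$\|p_N-p'_N\|^2=(\|p_N\|-\|p'_N\|)^2+\|p_N\|\,\|p'_N\|\,\|v_N-v'_N\|^2.$$

For the second claim, let $q=\kappa\|\Sigma^{1/2}m\|$. Then $\kappa\|m\|^2+q^2=\kappa c_K(m)\le\rho q$, so $\kappa\|m\|^2\le\rho^2/4$. On the other hand $\kappa V\ge\tau$.

**Part 2.** For $\Sigma=I$, put $\omega=\kappa/(1+\kappa)$. Then $k=\omega d$, $\tau=1-\omega$ and $\|m\|=\rho/(1+\kappa)$. The system (2) and the leading term of (3) become
$$\omega=\frac{NM_0(t)}d,\qquad s^2=\omega^2\rho^2+\mu\omega,\qquad\frac V{\|m\|^2+V}=\frac\mu{\omega\rho^2+\mu}.$$

If $N\ll d/\rho$, then $s\to0$. So $t\to-\infty$, $\mu\to1$ and $\omega\sim N/d$, which gives the first line of (4).

If $N\gg d/\rho$, then $t\to\infty$, since otherwise $s$ would stay bounded along a subsequence on which $\omega\rho\to\infty$. Hence $\mu\to2$ and $\omega\rho\sim t$. The first equation gives $M_0(t)/t\sim d/(N\rho)$, so $t^2\sim2\log(N\rho/d)$. The leading term is $\sim2/(\rho t)$, which gives the second line of (4).

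In both cases $\tau$ is bounded away from zero and $k\gg n+\log^3\rho$. If $\delta\to0$ slowly enough, then $P_\delta=o(\rho^{-2})$, which is negligible by (3). ∎

## A.4 Logistic Regression

**Main idea and proof strategy.** We compare the CAV with the minimizer $\theta^*=(\alpha^*,\beta^*)$ of $\mathbb E\mathcal L_N$, which depends on $N$. Let $\sigma=\ell'$ be the logistic function, and put
$$\sigma_j=\sigma(\alpha^*+\langle\beta^*,z_j\rangle),\qquad\mathcal S=N\,\mathbb E\sigma_1^2.$$
We compute the exponential order of $\mathcal S$, and then show that the variability has the same order. We write $X\preceq Y$ for $X\le e^{o(\rho^2)}Y$.

**The population minimizer.** We have $\mathcal L_N(-\log N,0)\le n\log(1+N)+1=O(\rho^2)$. Hence $\|\beta_N\|$ and $\|\beta^*\|$ are $O(\rho)$, deterministically. Jensen's inequality, applied to each of the two loss terms, gives $a-o(1)\le-\alpha^*/\rho^2\le O(1)$. Pass to a subsequence on which $\|\beta^*\|/\rho\to v$ and $-\alpha^*/\rho^2\to\nu$. By Laplace's method, for $l=1,2$,
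$$
\rho^{-2}\log\mathbb E\sigma_1^l\to I_l(\nu,v):=\sup_y\Big\{-\frac{y^2}2-l(\nu-vy)_+\Big\}=\begin{cases}l^2v^2/2-l\nu&\text{if }lv^2\le\nu,\\-\nu^2/(2v^2)&\text{otherwise.}\end{cases} \tag{15}
$$
The expected loss of one reference also has exponent $I_1$. Since $\mathbb E\mathcal L_N(\theta^*)=O(\rho^2)$, we get $a+I_1(\nu,v)\le0$. Equivalently $\nu\ge\nu_a(v)$, where $\nu_a(v)=a+v^2/2$ for $v\le\sqrt{2a}$ and $\nu_a(v)=v\sqrt{2a}$ otherwise.

Put $E(\nu,v)=n(\nu-v)_++\lambda v^2/2$. Jensen's inequality gives $\mathbb E\mathcal L_N(\theta^*)\ge(E(\nu,v)-o(1))\rho^2$. Conversely, if $v'\ge0$ and $\nu'>\nu_a(v')$, Assumption 3 gives $\mathbb E\mathcal L_N(-\nu'\rho^2,v'\bar x)\le(E(\nu',v')+o(1))\rho^2$. So $(\nu,v)$ minimizes $E$ subject to $\nu\ge\nu_a(v)$.

The function $v\mapsto E(\nu_a(v),v)$ is strictly convex. Since $u\le\sqrt{2a}$, on $[0,u]$ it equals $n(a+v^2/2-v)+\lambda v^2/2$ and decreases. At $u$, either the derivative of this expression vanishes or its first term vanishes. In both cases $u$ is the minimizer. As $\nu_a(u)\ge u$, we conclude that $v=u$ and $\nu=a+u^2/2$, whatever the subsequence. Substituting in (15),
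$$\mathcal S=\exp\{(J(a)+o(1))\rho^2\},\qquad J(a)<0.$$

Let $a_i=\sigma(-\alpha^*-\langle\beta^*,x_i\rangle)$. Stationarity and Stein's lemma give
$$A:=N\,\mathbb E\sigma_1=\sum_ia_i,\qquad\big(\lambda+N\,\mathbb E[\sigma_1(1-\sigma_1)]\big)\beta^*=\sum_ia_ix_i.$$
Thus $\beta^*\in\operatorname{span}\{x_i\}$ and $1\preceq\lambda\|\beta^*\|/\max_i\|x_i\|\le A\le n$.

**Upper bound.** Fix $0<\eta<\min(a,-J(a))$, and let $L=1+\sqrt d+\rho^{3/2}$. Let $\mathcal G$ be the event that
$$\max_j\|z_j\|\le L-1,\qquad\sum_j\sigma_j(1-\sigma_j)\ge A/2,\qquad\|\nabla\mathcal L_N(\theta^*)\|\le e^{-\eta\rho^2/2}.$$
The first condition fails with probability at most $Ne^{-\rho^3/2}$. The gradient is a sum of $N$ centred i.i.d. vectors, so
$$\mathbb E\|\nabla\mathcal L_N(\theta^*)\|^2\le N\,\mathbb E[\sigma_1^2(1+\|z_1\|^2)]\preceq\mathcal S.$$
Also $\operatorname{Var}(\sum\sigma_j)\le\mathcal S=\mathbb E\sum\sigma_j^2$. The inequalities of Chebyshev and Markov give $\mathbb P(\mathcal G^c)\preceq e^{\eta\rho^2}\mathcal S$.

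Work on $\mathcal G$. Within distance $1/L$ of $\theta^*$, each reference logit moves by at most $1$, so $\sigma$ and $\sigma'$ change by a factor of at most $3$. On this ball the Hessian form at $(\alpha,\beta)$ is at least
$$\frac13\sum_j\sigma_j(1-\sigma_j)(\alpha+\langle\beta,z_j\rangle)^2+\lambda\|\beta\|^2\succeq\alpha^2+\|\beta\|^2.$$
To see the last step, use the first term if $|\alpha|\ge2L\|\beta\|$ and the second otherwise. The gradient at $\theta^*$ is exponentially small. For large $\rho$ the minimizer therefore lies in the ball, and $\|\beta_N-\beta^*\|\preceq\|\nabla\mathcal L_N(\theta^*)\|$.

Off $\mathcal G$, we use $\|\beta_N-\beta^*\|=O(\rho)$. As $\eta$ is arbitrary, $\mathbb E\|\beta_N-\beta^*\|^2\preceq\mathcal S$. Finally $\|v_N-\beta^*/\|\beta^*\|\|\le2\|\beta_N-\beta^*\|/\|\beta^*\|$, so both variabilities are $\preceq\mathcal S$.

**Lower bound.** Choose a unit vector $e$ orthogonal to all $x_i$. By reflection symmetry, $\langle\beta_N,e\rangle$ and $\langle v_N,e\rangle$ are centred. Since $\|\beta_N\|=O(\rho)$, it suffices to show that $\mathbb E\langle\beta_N,e\rangle^2\succeq\mathcal S$.

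Let $\theta^0$ minimize $\mathcal L_N$ subject to $\beta\perp e$, and let $\sigma_j^0$ be the corresponding values of $\sigma$ at the references. These are independent of the variables $\zeta_j=\langle z_j,e\rangle$, and $\sum_j\sigma^0_j\le n$ by stationarity in $\alpha$. The gradient at $\theta^0$ is $(0,\Delta e)$, with $\Delta=\sum_j\sigma_j^0\zeta_j$.

Suppose that $\max_j|\zeta_j|\le L$. Within distance $1/L$ of $\theta^0$ along $e$, the second derivative in that direction is at most $M=3nL^2+\lambda$. Also $|\Delta|/M\le1/L$. A step of $-\Delta/M$ along $e$ therefore lowers the objective by at least $\Delta^2/(2M)$. Convexity, on the other hand, gives $\min\mathcal L_N\ge\mathcal L_N(\theta^0)+\Delta\langle\beta_N,e\rangle$. Hence $|\langle\beta_N,e\rangle|\ge|\Delta|/(2M)$. Integrating over the independent symmetric variables $\zeta_j$ yields
$$\mathbb E\langle\beta_N,e\rangle^2\succeq N\,\mathbb E(\sigma_1^0)^2.$$

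Since $\beta^*\perp e$, the argument of the upper bound also applies to the constrained problem. On $\mathcal G$ it gives $\|\theta^0-\theta^*\|\le1/L$, and thus $\sigma_1^0\ge\sigma_1/3$.

Now condition on any $z_1$ with $\|z_1\|\le L-1$ and $\sigma_1\le e^{-\eta\rho^2}$. This shifts the means of the sums in the definition of $\mathcal G$ by amounts $\preceq e^{-\eta\rho^2}$. The same moment bounds show that $\mathcal G$ has conditional probability at least $1/2$ for large $\rho$. Consequently
$$N\,\mathbb E(\sigma_1^0)^2\ge\frac N{18}\,\mathbb E\big[\sigma_1^2;\ \sigma_1\le e^{-\eta\rho^2},\ \|z_1\|\le L-1\big].$$
The exponent of the last expectation is the supremum in (15), with $l=2$, restricted to $\nu-uy\ge\eta$. The unrestricted supremum is attained at some $y\le\nu/u$, so the restricted one tends to it as $\eta\to0$. This proves $\mathbb E\langle\beta_N,e\rangle^2\succeq\mathcal S$ and completes the proof of Theorem 4. ∎
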